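# Displacement and Oscillation of Products of Gossip Matrices

Claude

*Autonomous unpublished manuscript*

Abstract— **A gossip exchange is an orthogonal projection, so the squared distance it moves the state equals the squared norm it removes. We ask how much of this property survives in a product $W$ of arbitrarily many exchanges. On $n$ nodes we prove that $\|x-Wx\|^2\le\frac n2(\|x\|^2-\|Wx\|^2)$, and that the constant $n/2$ is attained for every $n\ge2$.**

**On a connected graph of local density $D$, the best constant lies between $\Omega(D)$ and $O(D^2\log^2 n)$. The lower bound comes from a periodic schedule, possibly with a long period, that has an eigenvalue within $O(1/D)$ of $-1$. Finally, for i.i.d. random products of exchanges, we bound the averaging time by $O(n\log\epsilon^{-1})$ relaxation times of the symmetrized mean matrix, and show that the factor $n$ is necessary.**

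## I. Introduction

Let $\mathcal G$ be a connected graph on $n\ge2$ nodes, each holding a real value. An *exchange* on an edge $\{i,j\}$ replaces the two values by their mean. It multiplies the state by

$$W_{ij}=I-\frac{(e_i-e_j)(e_i-e_j)^T}{2}.$$

Write $\mathcal W(\mathcal G)$ for the set of all finite products of these matrices, including $I$.

The analysis of randomized gossip by Boyd, Ghosh, Prabhakar and Shah [BGPS04] rests on the fact that $W_{ij}$ is an orthogonal projection. This makes the mean update matrix positive semidefinite, and lets one eigenvalue control both the first and the second moment. The same paper introduces periodic schedules, which are governed by a product $W\in\mathcal W(\mathcal G)$. Such a product need not be symmetric, and it can have negative or complex eigenvalues.

How far from a projection can it be? Every orthogonal projection satisfies

$$\|x-Wx\|^2\le K\left(\|x\|^2-\|Wx\|^2\right)\tag{1}$$

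with $K=1$ and equality. Let $K(\mathcal G)$ be the smallest constant for which (1) holds for all $x\in\mathbf R^n$ and all $W\in\mathcal W(\mathcal G)$. A large value means that gossip can rearrange the node values while making almost no progress towards their average.

Expanding squares shows that (1) holds for all $x$ if and only if

$$\left\|W-\frac1{K+1}I\right\|\le\frac K{K+1}.\tag{2}$$

In the language of fixed point iterations, $W$ is $K/(K+1)$-*averaged*.

Our main result is that the maximum of $K(\mathcal G)$ over connected $n$-node graphs is exactly $n/2$. We then study the dependence on topology through the *local density*

$$D(\mathcal G)=\max_v\ \max_{\ell=1,2,\dots}\frac{|B(v,\ell)|}{\ell},$$

where $B(v,\ell)$ is the set of nodes within distance $\ell$ of $v$. We prove that

$$c\,D(\mathcal G)\ \le\ K(\mathcal G)\ \le\ \min\left\{\frac n2,\ 9\bigl(1+D(\mathcal G)\log n\bigr)^2\right\}.\tag{3}$$

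Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

The lower bound is witnessed by an eigenvalue. For example, every graph of diameter $O(\log n)$ has a periodic schedule with an eigenvalue within $O(\log n/n)$ of $-1$. Each exchange draws two values together, yet one period nearly negates a suitable error vector.

### A. Related Work

Inequalities of the form (1) were used by Sakai [Sak95] to prove convergence of products of projections. A product of $T$ projections satisfies (1) with $K=T$, by Cauchy–Schwarz. See [HRY19] for the tightness of the general composition rule for averaged operators. In a Hilbert space there need be no constant independent of $T$, since products of three projections can diverge [KM14]. For finitely many subspaces of finite dimension or codimension, such a constant exists [KKM11]. We know of no earlier determination of this constant for gossip, or of its dependence on the graph.

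The paracontraction theorem of [EKN90], quoted in [BGPS04], shows that every sequence of exchanges converges, without a quantitative bound. Later work on deterministic schedules concerns the rate of contraction [NOOT09], [LMM+11]. We instead bound the displacement of the state and the arguments of the eigenvalues.

We use two known facts about repeated averaging, and include short proofs of both. The first, that extreme reachable states require no repeated pair, goes back to Thon and Wallace [TW04]; see also [HSF17]. The second is the entrywise bound of Gollin et al. [GHH+24].

The idea of nearly permuting values by many small exchanges is that of a countercurrent heat exchanger, studied mathematically in [FR25]. Summing one-step errors along a product of projections is familiar from quantum union bounds [Gao15].

### B. Organization

In §II we obtain the sharp constant $n/2$ and its spectral consequences. The topology-dependent upper bound is proved in §III. In §IV we construct oscillating schedules, first on the complete graph and then on any connected graph. In §V we return to randomized gossip and its associated Markov chain.

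## II. Products on $n$ nodes

We will repeatedly use the following consequence of Pythagoras' theorem. For an orthogonal projection $P$ and any vectors $y,z$,

$$\|Py-z\|^2=\|P(y-z)\|^2+\|z-Pz\|^2\le\|y-z\|^2+\|z-Pz\|^2.\tag{4}$$

For $P=W_{ij}$ the last term is $(z_i-z_j)^2/2$. Iterating (4) charges this amount at every exchange. The next lemma lets us charge each pair only once.

### A. Removing repeated exchanges

Call a product *simple* if no pair of nodes appears in it twice. Simple products may use any pairs, whether or not they are edges of $\mathcal G$.

*Lemma 1:* For every $x$ and every $W\in\mathcal W(\mathcal G)$, the vector $Wx$ lies in the convex hull of $\{Ux:U\text{ simple}\}$.

*Proof:* It suffices to find, for each $p\in\mathbf R^n$, a simple $U$ with $p^TWx\le p^TUx$. Fix a *target list* of the nodes in nonincreasing order of $p$.

Run each exchange of $W$ continuously, moving its two values towards their mean at constant speed. This gives a piecewise linear path $x(t)$. Maintain a list of the nodes in nonincreasing order of value. Doing so requires finitely many transpositions, each of two adjacent nodes whose values are equal at that moment.

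If the final list differs from the target, it has two adjacent nodes in the wrong relative order. Average them, again continuously, and transpose them. The list stays sorted and $p^Tx(t)$ does not decrease. After finitely many such steps we reach the target list, at a time $T$ with $p^Tx(T)\ge p^TWx$.

Record each transposition, of positions $k$ and $k+1$, as the letter $k$. If two letters transpose the same pair of nodes, deleting both leaves the final list unchanged. Repeating this deletion, we obtain a subword $k_1,\dots,k_r$ that takes the initial list to the target and transposes no pair twice. Let $t_1\le\dots\le t_r$ be the original times of these letters, and let $t_0=0$.

Let $S_k(t)$ be the sum of the $k$ largest entries of $x(t)$, for $0\le k\le n$. Each $S_k(t)$ is nonincreasing in $t$, because later states are doubly stochastic images of earlier ones. Let $A_k$ be the order-preserving map that replaces $S_k$ by $(S_{k-1}+S_{k+1})/2$. The tie at time $t_i$ gives

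$$S(t_i)=A_{k_i}S(t_i)\le A_{k_i}S(t_{i-1}).$$

Hence $S(T)\le S':=A_{k_r}\cdots A_{k_1}S(0)$, componentwise.

Now start again from $x$ and the initial list. For $i=1,\dots,r$, average the nodes in positions $k_i,k_i+1$ and transpose them. This defines a simple product $U$. The list stays sorted and ends at the target, and the partial sums of $Ux$ along it are $S'$. Since $p$ is nonincreasing along the target and $S_n'=S_n(T)$, summation by parts gives $p^Tx(T)\le p^TUx$. ■

### B. The sharp constant

*Theorem 1:* Every connected graph on $n\ge2$ nodes satisfies $K(\mathcal G)\le n/2$. Equality holds if some node is adjacent to all the others.

*Proof:* For a simple product $U$ and any $z$, iterating (4) gives

$$\|Ux-z\|^2\le\|x-z\|^2+\frac12\sum_{i<j}(z_i-z_j)^2\le\|x-z\|^2+\frac n2\|z\|^2.$$

By Lemma 1 and convexity, the same bound holds with $y=Wx$ in place of $Ux$. Expanding, we obtain

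$$2z^T(x-y)-\frac n2\|z\|^2\le\|x\|^2-\|y\|^2.$$

The choice $z=2(x-y)/n$ proves (1) with $K=n/2$.

For equality, number the nodes $0,\dots,n-1$, with node $0$ adjacent to all the others. Set $x_0=0$ and $x_i=i+1$ for $i\ge1$. Let node $0$ exchange with $1,\dots,n-1$ in turn.

Each exchange averages two values that differ by $2$, so the squared norm falls by $2(n-1)$ in total. Node $0$ rises by $n-1$ and every other node falls by $1$. The squared displacement is therefore $n(n-1)$, and the ratio is $n/2$. ■

Thus every gossip product can be written as

$$W=\frac2{n+2}I+\frac n{n+2}N,\qquad\|N\|\le1.$$

The diagonal entries of $W$ do not account for this: in the example above, $W_{00}=2^{-(n-1)}$.

Since (2) is a convex condition on $W$, the bound also holds for products of partial exchanges $(1-a)I+aW_{ij}$, with arbitrary time-varying $a\in[0,1]$.

### C. Trajectories and eigenvalues

*Corollary 1:* Let $K=K(\mathcal G)$.

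(a) For any sequence of exchanges on $\mathcal G$ and any times $t_0<t_1<\cdots$,

$$\sum_k\|x(t_{k+1})-x(t_k)\|^2\le K\|x(0)-x_{\rm ave}\mathbf 1\|^2,$$

where $x_{\rm ave}$ is the mean of the initial values.

(b) Every eigenvalue $\lambda=re^{i\theta}$, $|\theta|\le\pi$, of a matrix in $\mathcal W(\mathcal G)$ satisfies

$$\operatorname{Re}\lambda\ge-1+\frac2{K+1},\qquad 1-r\ge\frac{|\theta|}{2\pi K}.$$

*Proof:* For (a), apply (1) to $x(t_k)-x_{\rm ave}\mathbf 1$ and telescope. The first bound in (b) follows from (2).

For the second, assume $\theta\ne0$ and choose an integer $t$ with $\pi/2\le t|\theta|\le\pi$. Inequality (1) extends to complex vectors and applies to $W^t$. Since $\operatorname{Re}\lambda^t\le0$,

$$1\le|1-\lambda^t|^2\le K(1-r^{2t})\le2Kt(1-r)\le\frac{2\pi K(1-r)}{|\theta|}.$$

This proves the claim. ■

## III. Networks of small local density

Lemma 1 discards the graph. To use the topology, define

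$$h(u,v)=\frac1{1+\operatorname{dist}(u,v)},\qquad H=\max_v\sum_uh(u,v).$$

For $j\ge2$, the $j$th nearest node to $v$ is at distance at least $j/D(\mathcal G)$. Consequently

$$H\le1+D(\mathcal G)\log n.\tag{5}$$

### A. An entrywise bound

*Lemma 2 ([GHH+24]):* The $(v,u)$ entry of any $W\in\mathcal W(\mathcal G)$ lies in $[0,h(u,v)]$.

*Proof:* Fix $u$ and put $q_i=1-h(u,i)$. We show by induction on the length of $W$ that $\mu=We_u$ satisfies

$$\mu(S):=\sum_{i\in S}\mu_i\le1-\prod_{i\in S}q_i$$

for every node set $S$. This holds for $\mu=e_u$.

An exchange on $\{i,j\}$ changes $\mu(S)$ only if exactly one endpoint, say $i$, is in $S$. The new value is then

$$\tfrac12\mu(S\setminus\{i\})+\tfrac12\mu(S\cup\{j\}).$$

It therefore suffices that $(1+q_iq_j)/2\ge q_i$. This is trivial for $i=u$. Otherwise, with $d=\operatorname{dist}(u,i)$, it says that $q_j\ge(d-1)/d$, which holds because $j$ is a neighbour of $i$. Taking $S=\{v\}$ finishes the proof. ■

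### B. The range of a node

A node can visit a given level in two ways. Either enough nearby nodes started close to that level, or nearby exchanges lost energy there. We make this quantitative and integrate over levels.

*Theorem 2:* Let $x(0),\dots,x(T)$ be generated by exchanges on $\mathcal G$, and let $\delta_v=\max_tx_v(t)-\min_tx_v(t)$. Then

$$\sum_v\delta_v^2\le9H^2\left(\|x(0)\|^2-\|x(T)\|^2\right).$$

In particular, $K(\mathcal G)\le9H^2$.

*Proof:* Suppose exchange $t$ uses the edge $\{i_t,j_t\}$ and averages the values $m_t\pm d_t/2$, where $d_t\ge0$. Then

$$\|x(0)\|^2-\|x(T)\|^2=\frac12\sum_td_t^2.\tag{6}$$

Fix a node $v$. Put $\kappa_t=h(v,i_t)+h(v,j_t)$ and $V_v=\sum_t\kappa_td_t^2$.

For $r>0$ and $s\in\mathbf R$, let $\psi_s(y)=(1-|y-s|/r)_+$, applied to vectors entrywise. Then

$$\psi_s(x(t))=W_{i_tj_t}\psi_s(x(t-1))+\eta_t(s)(e_{i_t}+e_{j_t}),$$

where

$$\eta_t(s)=-\frac12\int\left(\frac{d_t}2-|y-m_t|\right)_+\psi_s''(dy).$$

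The measure $\psi_s''$ has total variation $4/r$ and is translated as $s$ varies. Hence

$$\int|\eta_t(s)|\,ds\le\frac{d_t^2}8\cdot\frac4r=\frac{d_t^2}{2r}.$$

Unrolling the recursion and using Lemma 2 gives

$$\max_t\psi_s(x_v(t))\le\sum_uh(u,v)\psi_s(x_u(0))+\sum_t\kappa_t|\eta_t(s)|.$$

Integrating over $s$, we find

$$\int\max_t\psi_s(x_v(t))\,ds\le rH+\frac{V_v}{2r}.\tag{7}$$

For a lower bound, sort the distinct values visited by $v$ and let $g_1,g_2,\dots$ be the gaps between them. These sum to $\delta_v$. Since $\psi_s(y)\ge1-|y-s|/r$, a gap of length $g$ contributes at least $g-g^2/(4r)$ to the left side of (7).

Each gap is crossed in a single exchange involving $v$; assign it to one such exchange. The gaps assigned to exchange $t$ have total length at most $d_t/2$, and $\kappa_t\ge1$ for that exchange. Thus $\sum_kg_k^2\le V_v/4$, and (7) yields

$$\delta_v\le rH+\frac{9V_v}{16r}.$$

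Optimizing over $r$ gives $\delta_v^2\le\frac94HV_v$. Finally, $\sum_vV_v\le2H\sum_td_t^2$, and (6) completes the proof. ■

Theorems 1 and 2, together with (5), give the upper bound in (3).

## IV. Oscillating schedules

### A. Reversing a row

A *row* is an ordering of some $m\ge2$ nodes of $\mathcal G$. A *move of length* $w$ selects $w$ consecutive nodes of the row that induce a connected subgraph, and reorders them arbitrarily. The inverse of a move is again a move.

With a move we associate the matrix that replaces the values of the selected nodes by their mean. This matrix lies in the closure of $\mathcal W(\mathcal G)$, since cycling through the edges of a connected subgraph converges to its average [EKN90].

Suppose that a sequence of moves reverses the row. Let $W$ be the associated product, restricted to these $m$ nodes and written in their initial order. Reordering nodes whose values have just been equalized does not change the vector of values listed by position. Therefore

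$$W=RA,$$

where $R$ reverses the coordinates and $A$ is the product of the averaging projections on the selected intervals of positions.

Describe a vector of sum zero by its partial sums $S_0=0,S_1,\dots,S_m=0$. Averaging an interval replaces part of this sequence by linear interpolation, while $-R$ sends $S_k$ to $S_{m-k}$. In these coordinates $-W$ is a nonnegative matrix $M$, and it preserves concavity of the sequence. By the Perron–Frobenius theorem,

$$-\rho(M)\ \text{ is an eigenvalue of }W,\tag{8}$$

where $\rho$ denotes spectral radius. Moreover, $\rho(M)^t\ge a$ whenever $M^tF\ge aF$ for some nonzero $F\ge0$.

*Lemma 3:* If moves of lengths $w_1,w_2,\dots$ reverse a row of $m$ nodes, and $\sum_iw_i^3\le\beta m^3$, then $\rho(M)\ge1-62\beta$.

*Proof:* We may assume $\beta\le1/14$. Let $f_k=(m+1)/2-k$. Then $-Rf=f$, and the partial sums of $f$ are $F_k=k(m-k)/2$.

Averaging an interval of length $w$ changes $f$ by a vector of squared norm at most $w^3/12$. By (4),

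$$\|(-W)^tf-f\|^2\le t\beta m^3/12.$$

Take $t=\lfloor1/(14\beta)\rfloor\ge1/(28\beta)$ and $S=M^tF$. At $k_0=\lfloor m/2\rfloor$, Cauchy–Schwarz gives

$$S_{k_0}\ge F_{k_0}-m^2\sqrt{t\beta/24}\ge\frac{m^2}9-\frac{m^2}{18}=\frac{m^2}{18}.$$

Since $S$ is concave and vanishes at both ends,

$$S_k\ge\frac{\min(k,m-k)}m\,S_{k_0}\ge\frac{F_k}9$$

for all $k$. Hence $\rho(M)\ge9^{-1/t}\ge1-62\beta$. ■

### B. The complete graph

*Theorem 3:* On the complete graph with $n\ge2$ nodes, let $\lambda_{\min}$ be the infimum of the real eigenvalues of all gossip products. Then

$$\frac4{n+2}\le1+\lambda_{\min}\le1-\cos^n\frac\pi n\le\frac{\pi^2}{2n}.$$

The upper bound is achieved by a product in which every pair exchanges exactly once.

*Proof:* The lower bound is Corollary 1(b) with $K=n/2$.

For the upper bound, use odd–even transposition sort. Its $n$ layers alternately transpose positions $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$. They reverse the row and transpose every pair exactly once.

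Each layer replaces some of the $S_k$ by $(S_{k-1}+S_{k+1})/2$. It therefore maps $F_k=\sin(\pi k/n)$ to a sequence that is at least $\cos(\pi/n)F$. Since $F_{n-k}=F_k$, we have $MF\ge\cos^n(\pi/n)F$, and (8) applies. ■

### C. Arbitrary graphs

In a sparse graph, consecutive nodes of a row are usually not neighbours. We keep the selected sets connected by carrying a few root paths of a shallow tree along the row.

*Lemma 4:* Suppose $\mathcal G$ contains a rooted tree with $m\ge2$ nodes and depth at most $\ell$, where $1\le\ell\le m$. Its depth-first preorder can be reversed by at most $3\lceil m/\ell\rceil^2$ moves, each of length at most $7\ell$.

*Proof:* Write the preorder as $v_1,\dots,v_m$. Put $T_j=\{v_1,\dots,v_j\}$ and $N=\lceil m/\ell\rceil$.

Call a set *closed* if it contains all ancestors of its members. Nonempty closed sets are connected, and each $T_j$ is closed. Let $A_t$ be the path from the root to $v_t$, with $A_0=\emptyset$. Subtrees are intervals in preorder, so

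$$\text{a node of }T_t\text{ with a descendant outside }T_t\text{ lies in }A_t.\tag{9}$$

For closed $P\subseteq T_j$, let $\mathrm{row}(j,P)$ list $P$ and then $T_j\setminus P$, each in preorder.

*Changing the front set.* We claim that if $P,P'\subseteq T_j$ are closed and have at most $2\ell$ nodes each, then $2N$ moves suffice to take $\mathrm{row}(j,P)$ to $\mathrm{row}(j,P')$.

Put $Q=P\cup P'$. Choose $0=t_0<\dots<t_b=j$, with $b\le N$ and increments at most $\ell$. At stage $i$ the row will consist of the following three parts, in this order:

- the *dropped* nodes $T_{t_i}\setminus(Q\cup A_{t_i})$;
- the *carried* nodes $C_i=P\cup(Q\cap T_{t_i})\cup A_{t_i}$, in preorder;
- the *remaining* nodes $T_j\setminus(T_{t_i}\cup P)$, in preorder.

Stage $0$ is $\mathrm{row}(j,P)$. By (9), the dropped set grows with $i$.

To pass to stage $i+1$, select $C_i\cup(T_{t_{i+1}}\setminus T_{t_i})$. This set occupies consecutive positions, and it is closed by (9). Its size is at most $4\ell+(\ell+1)+\ell\le7\ell$. It is the disjoint union of the newly dropped nodes and $C_{i+1}$. Place these two groups in that order, each in preorder.

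The final row depends on $Q$ but not on $P$. The same procedure therefore reaches it from $\mathrm{row}(j,P')$. Running that second sequence of moves backwards proves the claim.

*Reversal.* Suppose the current row is $v_m,\dots,v_{j+1}$ followed by $\mathrm{row}(j,P)$, with $P$ closed and $|P|\le2\ell$. Initially $j=m$ and $P=\emptyset$.

Put $j'=\max(j-\ell,0)$, and let $P'$ consist of $T_j\setminus T_{j'}$ and all its ancestors. By (9), the added ancestors lie on a single root path. They have depth less than $\ell$, so $|P'|\le2\ell$.

Use the claim to bring $P'$ to the front of $T_j$. One further move, on $P'$, places $v_j,\dots,v_{j'+1}$ first and leaves $\mathrm{row}(j',P'\cap T_{j'})$ behind them. After $N$ repetitions the row is reversed, and at most $N(2N+1)\le3N^2$ moves have been used. ■

*Theorem 4:* For every connected graph on $n\ge2$ nodes, some $W\in\mathcal W(\mathcal G)$ has a possibly complex eigenvalue $\lambda$ with

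$$|1+\lambda|\le\frac C{D(\mathcal G)}.$$

Consequently $K(\mathcal G)\ge c\,D(\mathcal G)$.

*Proof:* Choose a ball $B(v,\ell)$ whose size $m$ satisfies $m/\ell=D(\mathcal G)\ge2$. Apply Lemma 4 to a breadth-first tree of this ball. The move lengths satisfy

$$\sum_iw_i^3\le3(2m/\ell)^2(7\ell)^3=\beta m^3,\qquad\beta=\frac{4116}{D(\mathcal G)}.$$

By Lemma 3 and (8), a matrix in the closure of $\mathcal W(\mathcal G)$ has an eigenvalue in $[-1,-1+62\beta]$. By continuity of eigenvalues, some finite gossip product has an eigenvalue within $63\beta$ of $-1$.

Corollary 1(b) now gives $2/(K+1)\le63\beta$. Since $K\ge1$, it follows that $K\ge1/(63\beta)$. ■

This completes the proof of (3). The bounds have two further consequences.

First, $D(\mathcal G)\ge n/\operatorname{diam}(\mathcal G)$. Hence $cn/\log n\le K\le n/2$ on hypercubes and complete binary trees. The same holds on any family of bounded-degree expanders, with $c$ depending on the family.

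Second, the bandwidth $b(\mathcal G)$ is the least possible maximum edge length over all numberings of the nodes by $1,\dots,n$. One has $D\le2b+1$, and Feige [Fei00] proved that $b\le D(\log n)^{O(1)}$. A family of connected graphs therefore has polylogarithmic $K$ if and only if it has polylogarithmic bandwidth.

## V. Relation to Markov chains

With one exchange per time slot, [BGPS04] relates the averaging time to the Markov chain with transition matrix $\overline W=E[W]$. Suppose instead that we observe the network at longer intervals, so that each observed update is a whole sequence of exchanges.

Let $x(t+1)=W(t)x(t)$, where the $W(t)\in\mathcal W(\mathcal G)$ are i.i.d. The exchanges within one update may be arbitrarily dependent. As in [BGPS04], let $T_{\rm ave}(\epsilon)$ be the first time from which on

$$\Pr\left(\|x(t)-x_{\rm ave}\mathbf 1\|^2\ge\epsilon\|x(0)\|^2\right)\le\epsilon$$

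for every nonzero $x(0)$. Put $\gamma=1-\lambda_2\bigl((\overline W+\overline W^T)/2\bigr)$.

*Theorem 5:* If $\gamma>0$ and $0<\epsilon<1$, then

$$T_{\rm ave}(\epsilon)\le\left\lceil\frac{K(\mathcal G)+1}{\gamma}\log\frac1\epsilon\right\rceil\le\left\lceil\frac{n+2}{2\gamma}\log\frac1\epsilon\right\rceil.$$

On the star with $n\ge3$ nodes there is a distribution with $\|\overline W-\mathbf 1\mathbf 1^T/n\|\le1/2$, and hence $\gamma\ge1/2$, for which $T_{\rm ave}(1/4)\ge cn$.

*Proof:* Write $K=K(\mathcal G)$. By (1),

$$2y^T(y-Wy)=\|y-Wy\|^2+\|y\|^2-\|Wy\|^2\le(K+1)\left(\|y\|^2-\|Wy\|^2\right).$$

For $y\perp\mathbf 1$, taking expectations gives

$$E\|Wy\|^2\le\left(1-\frac{2\gamma}{K+1}\right)\|y\|^2.$$

Iteration and Markov's inequality prove the upper bound.

For the example, let $U$ be the sweep in which the centre $0$ exchanges with $1,\dots,n-1$ in turn. Take $W=U^J$, with $J$ uniform on $\{0,\dots,8n-1\}$.

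*The mean matrix.* Let $y\perp\mathbf 1$ and $\Delta=(I-U)y$. Leaf $i$ passes the amount $\Delta_i$ to the centre, so

$$y_i-y_0=\Delta_i+\sum_{j=1}^i\Delta_j.$$

It follows that $\|y\|\le\|y-y_0\mathbf 1\|\le2n\|(I-U)y\|$. Apply this bound to $\overline Wy$, and use $(I-U)\overline W=(I-U^{8n})/(8n)$. We obtain $\|\overline Wy\|\le\|y\|/2$.

*The averaging time.* Give node $i$ the label $a_i=i\in\mathbf Z/n\mathbf Z$, and swap the two labels at every exchange. One sweep subtracts $1$ from every label, and each swap involves consecutive residues.

Let $z_i=\cos(2\pi a_i/n)$, computed from the current labels, and start the gossip from $x(0)=z$. Then $x_{\rm ave}=0$, and $\|z\|^2=n/2$ at all times.

After an exchange the two affected entries of $x$ are equal, so swapping the corresponding entries of $z$ does not change $\|x-z\|$. By (4), each exchange therefore increases $\|x-z\|^2$ by at most $2\pi^2/n^2$. One update contains at most $8n^2$ exchanges.

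For $t\le n/(128\pi^2)$ we thus have $\|x(t)-z\|^2\le n/8$. This gives $\|x(t)\|\ge\|x(0)\|/2$ on every sample path, as required. ■

## VI. Conclusion

Products of gossip matrices on $n$ nodes satisfy the displacement inequality of a projection up to a factor of exactly $n/2$, whatever their length. This constant limits how strongly periodic gossip can oscillate, and how far randomized gossip can lag behind its mean Markov chain.

For a given graph, we have determined the constant within a logarithmic factor when the diameter is logarithmic, and have characterized the families on which it is polylogarithmic. The bounds in (3) do not match in general. On the square grid, for example, they leave a gap between $c\sqrt n$ and $n/2$. We do not know whether $K(\mathcal G)\le D(\mathcal G)(\log n)^{O(1)}$ always holds.
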